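# A Short Proof of the Two-Class Source-Channel Exponent for the Multiple-Access Channel with Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the message-dependent random-coding exponent of Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas is achievable for two correlated memoryless sources over a memoryless multiple-access channel, with finite alphabets. Each candidate pair of messages is scored by a metric normalized for its own class, so that the wrong candidates have expected total score at most 8. One application of Markov's inequality then gives the exponent in Gallager form, with a prefactor of 96 at every block length. The proof uses no types, duality or Hölder inequality. For non-constant sources, the comparison with i.i.d. random coding is also recovered, and the equations for the optimal thresholds are shown to hold at every isolated optimum.

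## I. Introduction

In joint source-channel coding, the random-coding exponent can improve when the codeword distribution depends on the message. Csiszár [1] used one distribution per source type, and Tauste Campo *et al.* [2] reached his exponent with two classes of messages. The multiple-access channel (MAC) was treated in [3], [4] for independent sources and in [5] for correlated sources. Building on [5], Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas [6] obtained a two-class exponent for correlated sources in terms of Gallager functions. They later extended it to more users, more classes and cost constraints [7].

The difficulty is that each class needs its own Gallager parameter $\rho$, while an error may confuse messages of different classes. The proof in [6] starts from the type-based exponent of [5], removes an inner optimization by an exchange argument, and converts the result by Lagrange duality and a minimax theorem. A shorter route is taken in [2], [4] and, to our knowledge, in [7]. It starts from the random-coding union bound, introduces parameters for every ordered pair of classes, and separates the cross terms by the Hölder and arithmetic-geometric mean inequalities.

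In this paper, we prove the achievability result of [6], for the same ensemble and with no added assumption, by an argument in which cross terms never arise. We bound the error probability of the optimal decoder by that of an auxiliary decoder, which scores each candidate with the parameters of the candidate's own class. After normalization, all competitors together contribute only a constant, whatever their parameters are.

The ingredients have precedents. The normalized metric is a source-channel version of the backward channel in Arimoto's formula for Gallager's function [8], [9]. Putting different metrics on a common scale is an idea from universal decoding [10], and [11] applies Markov's inequality to a metric merged in this way. Merhav [12, Sec. 5.2] combines three metrics for the MAC, one per error type. The bound on the class indicator in Section II-A is that of [2], [4]. Our contribution is to combine these ideas so that errors between classes need no separate analysis.

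### A. System Model and Notation

All alphabets are finite and logarithms are natural. Bold letters are sequences of length $n$, and a superscript $n$ on a function denotes its $n$-fold product. A letter without a user index is a pair, as in $u=(u_1,u_2)$.

The memoryless source pair has distribution $P$ on $\mathcal U_1\times\mathcal U_2$, with marginals $P_1$ and $P_2$. We delete letters of zero marginal probability, but $P$ itself may have zeros. For $\nu=1,2$, let $m_\nu>0$ and $M_\nu$ be the smallest and largest values of $P_\nu$. Source $\nu$ is *non-constant* if $M_\nu<1$.

User $\nu$ maps its message $\mathbf u_\nu$ to a codeword $\mathbf x_\nu(\mathbf u_\nu)\in\mathcal X_\nu^n$. The pair $\mathbf x(\mathbf u)$ is sent over a memoryless MAC $W(y|x)$. We write $\epsilon^n$ for the probability that the maximum a posteriori (MAP) decoder fails to recover $\mathbf u$. For given codebooks, no decoder has a smaller error probability. An exponent $E$ is *achievable* if some sequence of codebooks has $\liminf_n-\frac1n\log\epsilon^n\ge E$.

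An error has type $\tau\in\{\{1\},\{2\},\{1,2\}\}$ if $\tau$ is the set of wrongly decoded users. We write $\tau^c$ for its complement, and $u_\tau$, $x_\tau$ for the components indexed by $\tau$. A sum over $u_\emptyset$ or $x_\emptyset$ has one term, and an empty product equals 1.

## II. Two-Class Source-Channel Random Coding

Fix two input distributions $Q_{\nu,1},Q_{\nu,2}$ and a threshold $\gamma_\nu\in[0,1]$ for each user. The class of a message is

$$
i_\nu(\mathbf u_\nu)=\begin{cases}1,& P_\nu^n(\mathbf u_\nu)\ge\gamma_\nu^n,\\ 2,& P_\nu^n(\mathbf u_\nu)<\gamma_\nu^n,\end{cases}\tag{1}
$$

and $i(\mathbf u)\in\{1,2\}^2$ is the pair of classes. All codewords are drawn independently, that of $\mathbf u_\nu$ from $Q^n_{\nu,i_\nu(\mathbf u_\nu)}$. Let $\bar\epsilon^n$ be the average of $\epsilon^n$ over this ensemble.

For $i=(i_1,i_2)$, put $Q_{\tau,i}(x_\tau)=\prod_{\nu\in\tau}Q_{\nu,i_\nu}(x_\nu)$ and $Q_i=Q_{\{1,2\},i}$. Gallager's channel and source functions for error type $\tau$ are

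$$
E_{0,\tau,i}(\rho)=-\log\sum_{x_{\tau^c},y}Q_{\tau^c,i}(x_{\tau^c})\Big(\sum_{x_\tau}Q_{\tau,i}(x_\tau)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\tag{2}
$$

$$
E_{s,\tau}(\rho,G)=\log\sum_{u_{\tau^c}}\Big(\sum_{u_\tau}G(u)^{\frac1{1+\rho}}\Big)^{1+\rho},\tag{3}
$$

where $G\ge0$ need not sum to one. The function (2) is written $E_0(\rho,Q_{\tau,i_\tau},WQ_{\tau^c,i_{\tau^c}})$ in [6].

### A. Source function of a class

Let $\sigma_1=1$ and $\sigma_2=-1$. For positive thresholds and $\lambda\in[0,\infty)^2$, define

$$
P_{i,\lambda}(u)=P(u)\prod_{\nu=1,2}\Big(\frac{P_\nu(u_\nu)}{\gamma_\nu}\Big)^{\sigma_{i_\nu}\lambda_\nu}.\tag{4}
$$

By (1), a message of class $i_\nu$ satisfies $(P_\nu^n(\mathbf u_\nu)/\gamma_\nu^n)^{\sigma_{i_\nu}}\ge1$. Hence

$$
P^n(\mathbf u)\le P^n_{i,\lambda}(\mathbf u)\qquad\text{whenever } i(\mathbf u)=i.\tag{5}
$$

The source function of [6] is

$$
E_{s,\tau,i}(\rho,\gamma)=\inf_{\lambda\in[0,\infty)^2}E_{s,\tau}(\rho,P_{i,\lambda}).\tag{6}
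$$

Its behavior at extreme thresholds can be read from (4).

- **(a)** Suppose that $i_\nu=1$ and $\gamma_\nu\le m_\nu$, or that $i_\nu=2$ and $\gamma_\nu\ge M_\nu$. The $\nu$th factor in (4) is then at least 1. So $\lambda_\nu=0$ is optimal, and (6) does not depend on $\gamma_\nu$ in this range.
- **(b)** Suppose that $i_\nu=2$ and $\gamma_\nu<m_\nu$, or that $i_\nu=1$ and $\gamma_\nu>M_\nu$. The $\nu$th factor then tends to 0 as $\lambda_\nu\to\infty$, so (6) equals $-\infty$.

All thresholds in $(0,m_\nu)$ therefore give the same source functions, and they give the same partition as $\gamma_\nu=0$. When $\gamma_\nu=0$, we use any one of them in (4).

The next proposition identifies (6) with its primal form, as in [6, Prop. 1]. It is included for comparison and is not used to prove achievability.

**Proposition 1.** *For $\rho\in[0,1]$,*

$$
-E_{s,\tau,i}(\rho,\gamma)=\min_{\hat P}\big\{D(\hat P\|P)-\rho H(\hat P_{U_\tau|U_{\tau^c}})\big\},\tag{7}
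$$

*where the minimum is over the distributions satisfying*

$$
c_\nu(\hat P):=\sigma_{i_\nu}\sum_u\hat P(u)\log\frac{P_\nu(u_\nu)}{\gamma_\nu}\ge0,\qquad\nu=1,2,
$$

*and equals $+\infty$ if there are none.*

*Proof:* See Appendix A.

### B. Analysis of the error exponent

Define

$$
F_{\tau,i}(\gamma)=\sup_{\rho\in[0,1]}\big\{E_{0,\tau,i}(\rho)-E_{s,\tau,i}(\rho,\gamma)\big\},\qquad f_i(\gamma)=\min_\tau F_{\tau,i}(\gamma).\tag{8}
$$

The exponent of [6, Sec. II-B] is

$$
E(P,W)=\sup_{\gamma\in[0,1]^2}g(\gamma),\qquad g(\gamma)=\min_{i\in\{1,2\}^2}f_i(\gamma).\tag{9}
$$

**Theorem 1.** *For any source $P$, channel $W$ and input distributions $Q_{\nu,1},Q_{\nu,2}$ on finite alphabets, any $\gamma\in[0,1]^2$ and any $n\ge1$,*

$$
\bar\epsilon^n\le8\sum_{\tau,i}e^{-nF_{\tau,i}(\gamma)}.\tag{10}
$$

*Moreover, for every $n$ some pair of codebooks has $\epsilon^n\le96\,e^{-nE(P,W)}$. In particular, $E(P,W)$ is achievable.*

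*Proof:* For each of the twelve pairs $k=(\tau,i)$, fix $\rho_k\in[0,1]$ and $\lambda_k\in[0,\infty)^2$.

*Step 1: the decoder.* Put

$$
L_k(\mathbf u,\mathbf x,\mathbf y)=\big(P^n_{i,\lambda_k}(\mathbf u)W^n(\mathbf y|\mathbf x)\big)^{\frac1{1+\rho_k}},
$$

$$
Z_k(\mathbf u_{\tau^c},\mathbf x_{\tau^c},\mathbf y)=\sum_{\mathbf u_\tau,\mathbf x_\tau}Q^n_{\tau,i}(\mathbf x_\tau)L_k(\mathbf u,\mathbf x,\mathbf y).
$$

Let $q_k=L_k/Z_k$, with $q_k=0$ where $Z_k=0$. By construction,

$$
\sum_{\mathbf u_\tau,\mathbf x_\tau}Q^n_{\tau,i}(\mathbf x_\tau)\,q_{\tau,i}(\mathbf u,\mathbf x,\mathbf y)\le1\qquad\text{for all }\mathbf u_{\tau^c},\mathbf x_{\tau^c},\mathbf y.\tag{11}
$$

The auxiliary decoder outputs a message pair $\mathbf v$ with the largest score

$$
S(\mathbf v)=\min_\tau q_{\tau,i(\mathbf v)}\big(\mathbf v,\mathbf x(\mathbf v),\mathbf y\big).
$$

*Step 2: the competitors.* Condition on the transmitted pair $\mathbf u$, its codewords $\mathbf x$ and the output $\mathbf y$, where this triple has positive probability. The score $S(\mathbf u)$ is then fixed. It is positive, because $L_k>0$ and $Z_k\ge Q^n_{\tau,i(\mathbf u)}(\mathbf x_\tau)L_k>0$ for each $k=(\tau,i(\mathbf u))$.

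Group the pairs $\mathbf v\ne\mathbf u$ by their error type $\tau=\{\nu:\mathbf v_\nu\ne\mathbf u_\nu\}$ and their class $j=i(\mathbf v)$. Since $j$ agrees with $i(\mathbf u)$ outside $\tau$, there are at most $2+2+4=8$ groups.

For $\mathbf v$ in the group $(\tau,j)$, the message and codeword outside $\tau$ are $\mathbf u_{\tau^c}$ and $\mathbf x_{\tau^c}$. The codewords inside $\tau$ were not transmitted, so their conditional law is $Q^n_{\tau,j}$. Since $S(\mathbf v)\le q_{\tau,j}(\mathbf v,\mathbf x(\mathbf v),\mathbf y)$, inequality (11) shows that the expected total score of the group is at most 1. Therefore

$$
\mathbb E\Big[\sum_{\mathbf v\ne\mathbf u}S(\mathbf v)\,\Big|\,\mathbf u,\mathbf x,\mathbf y\Big]\le8.
$$

An error requires $\sum_{\mathbf v\ne\mathbf u}S(\mathbf v)\ge S(\mathbf u)$. With $i=i(\mathbf u)$, Markov's inequality gives

$$
\mathbb P[\text{error}\mid\mathbf u,\mathbf x,\mathbf y]\le\min\Big\{1,\frac8{S(\mathbf u)}\Big\}\le8\sum_\tau q_{\tau,i}(\mathbf u,\mathbf x,\mathbf y)^{-\rho_{\tau,i}}.\tag{12}
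$$

For the last step, take the $\tau$ attaining the minimum in $S(\mathbf u)$ and use $\min\{1,8t\}\le8t^\rho$, valid for $t>0$ and $\rho\in[0,1]$.

*Step 3: averaging.* Let $k=(\tau,i)$. On triples of positive probability with $i(\mathbf u)=i$, inequality (5) gives

$$
P^nW^nq_k^{-\rho_k}\le L_k^{1+\rho_k}(Z_k/L_k)^{\rho_k}=L_kZ_k^{\rho_k}.
$$

Multiply by $Q_i^n(\mathbf x)$ and extend the sum to all triples. The contribution of $k$ to the average of (12) is then at most 8 times

$$
\begin{aligned}
\sum_{\mathbf u,\mathbf x,\mathbf y}Q_i^n(\mathbf x)L_kZ_k^{\rho_k}
&=\sum_{\mathbf u_{\tau^c},\mathbf x_{\tau^c},\mathbf y}Q^n_{\tau^c,i}(\mathbf x_{\tau^c})Z_k^{1+\rho_k}\\
&=\exp\Big(-n\big[E_{0,\tau,i}(\rho_k)-E_{s,\tau}(\rho_k,P_{i,\lambda_k})\big]\Big).
\end{aligned}\tag{13}
$$

The first equality is the definition of $Z_k$. The second holds because $Z_k$ is the product, over the $n$ positions, of the inner sums in (2) and (3).

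The MAP decoder is at least as good as the auxiliary decoder for every pair of codebooks. Thus $\bar\epsilon^n$ is at most 8 times the sum of the twelve terms (13). Each term has its own parameters, and $\bar\epsilon^n$ depends on none of them. Taking the infimum term by term proves (10).

Finally, there are finitely many pairs of codebooks of length $n$. By (10), the best pair has $\epsilon^n\le96e^{-ng(\gamma)}$ for every $\gamma$. Taking the supremum of $g$ completes the proof. ∎

The input distributions in Theorem 1 are arbitrary, so it also covers the best of the four assignments of distributions to classes considered in [6].

We turn to two further properties of the expression (9) given in [6]. The first concerns the thresholds. Let

$$
a_\nu(\gamma)=\min_{i:\,i_\nu=1}f_i(\gamma),\qquad b_\nu(\gamma)=\min_{i:\,i_\nu=2}f_i(\gamma),
$$

so that $g=\min\{a_\nu,b_\nu\}$ for either $\nu$. The system of [6, Prop. 2] is

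$$
a_1(\gamma)=b_1(\gamma),\qquad a_2(\gamma)=b_2(\gamma).\tag{14}
$$

**Proposition 2.** *Let both sources be non-constant. Then every isolated maximizer of $g$ solves (14). If in addition $P(u)>0$ for all $u$, the following hold.*

1. *The function $g$ has a maximizer $\gamma^\star$ such that, for each $\nu$, either $a_\nu(\gamma^\star)=b_\nu(\gamma^\star)$ or $\gamma^\star_\nu\in\{0,1\}$.*
2. *Fix the other threshold and suppose that $a_\nu=b_\nu$ has no solution in $\gamma_\nu$. Then $\gamma_\nu=0$ is optimal if $a_\nu>b_\nu$ at $\gamma_\nu=m_\nu$, and $\gamma_\nu=1$ is optimal otherwise.*

*Proof:* See Appendix B.

These hypotheses are not listed in [6], and we make no claim about (14) without them. Some qualification is necessary. If the channel output is independent of the inputs, then (2) vanishes and (7) shows that $g\equiv0$. Every $\gamma$ is then a maximizer, but $a_\nu=b_\nu$ only when $\log\gamma_\nu=-H(P_\nu)$. We also make the comparison in part 2 at $m_\nu$ rather than at 0, where $b_\nu$ is infinite by (b). None of this affects Theorem 1.

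The second property is the comparison with i.i.d. random coding [6, Prop. 3].

**Proposition 3.** *If both sources are non-constant, then*

$$
E(P,W)\ge\max_{i\in\{1,2\}^2}\min_\tau\max_{\rho\in[0,1]}\big\{E_{0,\tau,i}(\rho)-E_{s,\tau}(\rho,P)\big\}.\tag{15}
$$

*If $E(P,W)$ is also maximized over the four assignments, as in [6], then (15) holds for all sources.*

*Proof:* See Appendix C.

## III. Numerical Example

The example in [6, Sec. III] has two binary sources and a MAC with six inputs per user and four outputs. At $\gamma=(0.8469,0.6581)$, the smallest of the twelve values $F_{\tau,i}(\gamma)$ is reported there as $0.2611$, against $0.2503$ for the right-hand side of (15). We quote these figures without recomputing them. With them, (10) becomes $\bar\epsilon^n\le96e^{-0.261n}$ for every $n$, which is below $5\cdot10^{-10}$ at $n=100$.

## Appendix A: Proof of Proposition 1

Only distributions $\hat P$ supported within the support of $P$ matter in (7), so we restrict attention to them. Apply the identity $\log\sum_ze^{t_z}=\max_p\{H(p)+\sum_zp_zt_z\}$ to the outer and inner sums of (3). This gives

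$$
\begin{aligned}
E_{s,\tau}(\rho,P_{i,\lambda})
&=\max_{\hat P}\Big\{H(\hat P_{U_{\tau^c}})+(1+\rho)H(\hat P_{U_\tau|U_{\tau^c}})+\sum_u\hat P(u)\log P_{i,\lambda}(u)\Big\}\\
&=\max_{\hat P}\Big\{\rho H(\hat P_{U_\tau|U_{\tau^c}})-D(\hat P\|P)+\lambda_1c_1(\hat P)+\lambda_2c_2(\hat P)\Big\}.
\end{aligned}
$$

The last objective is continuous, concave in $\hat P$ on a compact convex set, and affine in $\lambda$ on a convex set. Under these conditions, Sion's theorem [13] allows the infimum over $\lambda$ to be moved inside the maximum. That infimum is $-\infty$ if some $c_\nu(\hat P)<0$, and is attained at $\lambda=0$ otherwise. This proves (7). ∎

In [6], the constraint is strict when $i_\nu=2$. If some $\hat P$ of finite divergence meets the constraints in that form, mixing with it shows that the infimum is unchanged. If none does, class $i$ has probability zero for every $n$. It then contributes nothing in Step 3, and its terms can be omitted from (10). The proof of Theorem 1 therefore covers both readings.

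## Appendix B: Proof of Proposition 2

The thresholds enter $E_{s,\tau}(\rho,P_{i,\lambda})$ only through the additive term $-\sum_\nu\sigma_{i_\nu}\lambda_\nu\log\gamma_\nu$. Hence $F_{\tau,i}$ is a supremum of affine functions of $(\log\gamma_1,\log\gamma_2)$ with slopes $\sigma_{i_\nu}\lambda_\nu$. It is thus convex and lower semicontinuous in these variables. It also follows that $a_\nu$ is non-decreasing and $b_\nu$ is non-increasing in $\gamma_\nu$, and that both are lower semicontinuous.

Let $\gamma$ be a maximizer with $a_\nu(\gamma)<b_\nu(\gamma)$. Since $a_\nu(\gamma)$ is finite, (b) gives $\gamma_\nu\le M_\nu<1$. A small increase of $\gamma_\nu$ keeps $b_\nu$ above $g(\gamma)$ and does not decrease $a_\nu$, so $\gamma$ is not isolated. If $a_\nu(\gamma)>b_\nu(\gamma)$, then $\gamma_\nu\ge m_\nu>0$ and we decrease $\gamma_\nu$ instead. This proves the first assertion.

Now let $P>0$. By (a) and (b), it suffices to consider the nine compact cells $J_1\times J_2$, where $J_\nu$ is $\{0\}$, $[m_\nu,M_\nu]$ or $\{1\}$. Fix a cell. If (b) applies to $i$ there, then $f_i\equiv+\infty$ on it.

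For any other $i$, and there is at least one, let $u_\nu$ be a most probable letter if $i_\nu=1$ and a least probable letter if $i_\nu=2$. Then $P_{i,\lambda}(u)\ge P(u)$, so $E_{s,\tau,i}\ge\log P(u)$ and $F_{\tau,i}$ is finite on the cell. A finite, lower semicontinuous convex function on a polytope is continuous on it [14, Th. 10.2]. Thus $f_i$ is continuous on the cell, and $g$ attains its supremum.

For part 1, take a cell containing a maximizer. For $\delta>0$, let $\gamma^\delta$ maximize

$$
\min_i\big\{f_i(\gamma)+\delta(\sigma_{i_1}\gamma_1+\sigma_{i_2}\gamma_2)\big\}
$$

on that cell. Along some sequence $\delta\to0$, the points $\gamma^\delta$ converge to a maximizer $\gamma^\star$ of $g$.

Suppose that $J_\nu=[m_\nu,M_\nu]$ and $a_\nu(\gamma^\star)<b_\nu(\gamma^\star)$. For small $\delta$ in the sequence, the perturbed versions of $a_\nu$ and $b_\nu$ satisfy the same strict inequality at $\gamma^\delta$. The perturbed $a_\nu$ is strictly increasing in $\gamma_\nu$, so optimality forces $\gamma_\nu^\delta=M_\nu$. Hence $\gamma_\nu^\star=M_\nu$. Moving $\gamma^\star_\nu$ to 1 now leaves $b_\nu$ unchanged by (a) and makes $a_\nu$ infinite by (b). This increases $g$, a contradiction. The case $a_\nu(\gamma^\star)>b_\nu(\gamma^\star)$ is excluded in the same way, with $m_\nu$ and 0 in place of $M_\nu$ and 1.

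For part 2, regard all functions as functions of $\gamma_\nu$ alone. On $[m_\nu,M_\nu]$, the difference $a_\nu-b_\nu$ is continuous and has no zero, so its sign is constant. If it is positive, then for every $\gamma_\nu\ge m_\nu$,

$$
g(\gamma_\nu)\le b_\nu(m_\nu)<a_\nu(m_\nu)=g(0),
$$

while $g=g(0)$ below $m_\nu$. If it is negative, then $g(\gamma_\nu)\le a_\nu(M_\nu)<b_\nu(M_\nu)=g(1)$ for every $\gamma_\nu\le M_\nu$, while $g=g(1)$ above $M_\nu$. ∎

## Appendix C: Proof of Proposition 3

Given $i$, take $\gamma_\nu=0$ if $i_\nu=1$ and $\gamma_\nu=1>M_\nu$ if $i_\nu=2$. By (b), $f_j(\gamma)=+\infty$ for every $j\ne i$. By (a), $E_{s,\tau,i}(\rho,\gamma)=E_{s,\tau}(\rho,P)$. Hence $g(\gamma)$ equals the term of (15) indexed by $i$.

If the assignment is free, give the label 1 to the desired distribution of each user and take $\gamma=(0,0)$. This choice does not require $M_\nu<1$. ∎

## References

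[1] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, pp. 315–328, 1980.

[2] A. Tauste Campo, G. Vazquez-Vilar, A. Guillén i Fàbregas, T. Koch and A. Martinez, "A derivation of the source-channel error exponent using non-identical product distributions," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, 2014. arXiv:1303.6249.

[3] L. Farkas and T. Kói, "Random access and source-channel coding error exponents for multiple access channels," arXiv:1301.6412, 2013.

[4] A. Rezazadeh, J. Font-Segura, A. Martinez and A. Guillén i Fàbregas, "Multiple-access channel with independent sources: Error exponent analysis," in *Proc. IEEE Inf. Theory Workshop*, 2018. arXiv:1805.11315.

[5] A. Rezazadeh, J. Font-Segura, A. Martinez and A. Guillén i Fàbregas, "An achievable error exponent for the multiple access channel with correlated sources," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017.

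[6] A. Rezazadeh, J. Font-Segura, A. Martinez and A. Guillén i Fàbregas, "Joint source-channel coding for the multiple-access channel with correlated sources," arXiv:1901.05778, 2019.

[7] A. Rezazadeh, J. Font-Segura, A. Martinez and A. Guillén i Fàbregas, "Multi-class cost-constrained random coding for correlated sources over the multiple-access channel," *Entropy*, vol. 23, no. 5, art. 569, 2021.

[8] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[9] S. Arimoto, "Computation of random coding exponent functions," *IEEE Trans. Inf. Theory*, vol. 22, no. 6, 1976.

[10] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, 1998.

[11] N. Elkayam and M. Feder, "Universal decoding via the pairwise error probability," arXiv:2609.27887, 2026.

[12] N. Merhav, "Universal decoding for arbitrary channels relative to a given class of decoding metrics," arXiv:1210.6764, 2012.

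[13] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
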